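\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sp}{\mathcal{S}_p}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}

\title{A Direct Proof of the Decomposition Theorem\\ for Orthogonal Sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Principal Component Analysis (SPCA) looks for directions of large variance that involve few variables. The decomposition theorem of Cheng and Hu states that, for a block-diagonal matrix, sorting exact or $\eps$-optimal orthogonal components of the blocks gives a global solution of the same quality. However, their proof takes two inductions and assumes that sorting keeps the order inside each block, which can fail. This work gives a \textbf{single direct proof} of the exact and $\eps$-optimal statements. It compares a sparse vector with the first component of a suitable block that is not orthogonal to it. The theorem then follows from three inequalities, with no induction and no assumption on the order. We also recover the $(2p\delta+\eps)$ guarantee for \textbf{general matrices} with sparsity $p$ and threshold $\delta$.
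\end{abstract}

\section{Introduction}

Principal component analysis (PCA) \cite{jolliffe} summarizes data by orthogonal directions of large variance. Sparse PCA (SPCA) \cite{zou} makes these directions easier to interpret by letting each use only a few variables. Even one optimal sparse component is NP-hard to compute \cite{magdon}, and certified solvers rely on methods such as branch-and-bound \cite{berk}.

With several components, sparsity interacts with orthogonality. The \emph{joint} problem, which maximizes the total variance, has been approached through relaxations \cite{cory} and through an approximation scheme for fixed rank and number of components \cite{dz}. We consider the \emph{sequential} problem, in which each component is optimized subject to orthogonality to the earlier ones.

Block structure reduces the cost of this problem. Del Pia, Zhou and Zhu \cite[Section 3.2.1]{dzz} showed that an optimal first component of a block-diagonal matrix can be found inside one block. Cheng and Hu \cite[Theorems 5.1 and 5.2]{ch} extended this to all components: solve each block, exactly or within $\eps$, and sort the resulting vectors by variance. Their proof, the only earlier one we know, follows the sorted sequence step by step. It counts the vectors taken from each block and relates the remaining global problem to the remaining block problems.

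In this work, we show that the remaining block problems need not be tracked at all. Given a sparse vector $x$, take its normalized block piece of largest variance, and let $y$ be the \emph{first component of that block that is not orthogonal to $x$}. Because $y$ is the first, the piece was feasible when $y$ was chosen. Because $y$ is not orthogonal to $x$, it is still unused at every global step at which $x$ is feasible. So one vector $y$ answers $x$ at all steps.

The paper makes two \textbf{contributions}:
\begin{enumerate}
\item \textbf{One short proof of both decomposition theorems (in Section \ref{sec:decomp}).} The proof uses only the definitions. It covers all symmetric matrices, all $\eps\ge0$ and all ways of breaking ties. This includes block solutions that are reordered by sorting, which the argument in \cite{ch} does not cover.
\item \textbf{Direct guarantees for general matrices (in Section \ref{sec:general}).} We recover the $(2p\delta+\eps)$ bounds of \cite[Theorems 6.1 and 6.2]{ch}. If the entries inside the blocks are left intact, as in \cite{dzz}, the bound for the algorithm becomes $(p-1)\delta+\eps$.
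\end{enumerate}

\section{Notation}\label{sec:notation}

Throughout, $Q\in\R^{n\times n}$ is symmetric, not necessarily positive semi-definite, and $1\le p\le n$ is an integer. We call $q(x)=x^\top Qx$ the \emph{variance} of $x$, write $\|x\|_0$ for the number of non-zero entries of $x$, and put
\[
\Sp=\{x\in\R^n:\ \|x\|_2=1,\ \|x\|_0\le p\}.
\]
The largest absolute value of an entry of a matrix $M$ is $\|M\|_{\max}$.

Given a partition $I_1,\dots,I_d$ of $\{1,\dots,n\}$, let $n_i=|I_i|$, $p_i=\min(p,n_i)$ and $Q_i=Q[I_i,I_i]$. Let $\W_i$ be the space of vectors supported on $I_i$. We write $Q=\diag(Q_1,\dots,Q_d)$ if all entries outside these blocks vanish. The sets $I_i$ need not be intervals, so no permutation matrices are needed.

We identify $\R^{n_i}$ with $\W_i$ by padding with zeros. This preserves inner products and variances, and it identifies the $p_i$-sparse unit vectors of $\R^{n_i}$ with $\Sp\cap\W_i$.

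\section{Sparse Principal Component Analysis}

Given $x_1,\dots,x_{k-1}$, the \emph{$k$-th SPCA subproblem} for $(Q,p)$ is
\begin{equation}\label{eq:sub}
\max\ q(x)\quad\text{subject to}\quad x\in\Sp,\quad x\perp x_1,\dots,x_{k-1}.
\end{equation}

\begin{definition}[Exact and $\eps$-optimal solutions]\label{def:opt}
Let $\eps\ge0$. An orthonormal sequence $x_1,\dots,x_K$ in $\Sp$ is \emph{$\eps$-optimal} for $(Q,p)$ if, for every $k\le K$,
\[
q(x)\le q(x_k)+\eps\qquad\text{for all $x$ feasible in \eqref{eq:sub}.}
\]
If $K=n$, it is an \emph{$\eps$-optimal solution}. A \emph{solution} is a $0$-optimal solution.
\end{definition}

For $K=n$ these are the notions of \cite[Definitions 3.1 and 4.3]{ch}. In particular, an $\eps$-optimal solution is an ordered orthonormal basis.

\section{Decomposition Theorems for Block-Diagonal SPCA}\label{sec:decomp}

The following are Theorems 5.1 and 5.2 of \cite{ch}. In both, ties may be broken arbitrarily.

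\begin{theorem}[Exact decomposition]\label{thm:exact}
Let $Q=\diag(Q_1,\dots,Q_d)$, and for each $i$ let $Y_i$ be a solution for $(Q_i,p_i)$. List the members of $Y_1,\dots,Y_d$ as $z_1,\dots,z_n$ with $q(z_1)\ge\dots\ge q(z_n)$. Then $z_1,\dots,z_n$ is a solution for $(Q,p)$.
\end{theorem}

\begin{theorem}[$\eps$-optimal decomposition]\label{thm:eps}
Let $Q=\diag(Q_1,\dots,Q_d)$ and $\eps\ge0$, and for each $i$ let $Y_i$ be an $\eps$-optimal solution for $(Q_i,p_i)$. List the members of $Y_1,\dots,Y_d$ as $z_1,\dots,z_n$ with $q(z_1)\ge\dots\ge q(z_n)$. Then $z_1,\dots,z_n$ is an $\eps$-optimal solution for $(Q,p)$.
\end{theorem}

\begin{proof}[Proof of both theorems]
Theorem \ref{thm:exact} is the case $\eps=0$. The $z_j$ lie in $\Sp$, and they are orthonormal because the spaces $\W_i$ are mutually orthogonal. Fix $k$ and a vector $x\in\Sp$ orthogonal to $z_1,\dots,z_{k-1}$.

Write $x=\sum_i c_iw_i$ with $c_i>0$ and $w_i\in\Sp\cap\W_i$, summing over the blocks on which $x$ is non-zero. Since
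\begin{equation}\label{eq:average}
q(x)=\sum_i c_i^2\,q(w_i)\qquad\text{and}\qquad\sum_i c_i^2=1,
\end{equation}
some $i$ has $q(x)\le q(w_i)$. As $Y_i$ is a basis of $\W_i$, it has a first member $y$ that is not orthogonal to $w_i$. Then
\[
q(x)\ \le\ q(w_i)\ \le\ q(y)+\eps\ \le\ q(z_k)+\eps .
\]
The second inequality is the $\eps$-optimality of $Y_i$, since $w_i$ is orthogonal to all members of $Y_i$ before $y$. The third holds because $\langle x,y\rangle=c_i\langle w_i,y\rangle\ne0$, so $y$ is none of $z_1,\dots,z_{k-1}$.
\end{proof}

\paragraph{Comparison with the earlier proof.}
The averaging step \eqref{eq:average} is not new. It appears in \cite[Appendix A.1]{ch}, and it amounts to the one-component theorem of \cite{dzz}. The simplification lies in the rest. In addition to averaging, Appendices A.1 and A.2 of \cite{ch} use:
\begin{enumerate}
\item two inductions, each with its own argument for the first component;
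\item counters $m_i$, with the claim that $z_1,\dots,z_{k-1}$ consist of the first $m_i$ members of each $Y_i$;
\item the optimal value $v_k^*$ of the global subproblem and the optimal values $v_{k,i}^*$ of the $(m_i+1)$-th block subproblems;
\item the identity $v_k^*=\max_i v_{k,i}^*$, carried over from the exact case to the $\eps$-optimal one.
\end{enumerate}
The choice of $y$ replaces all four. It also closes a gap: the claims in (2) and (4) can fail, as we show in Section \ref{sec:discussion}.

\begin{remark}
The basis vectors not orthogonal to $x$ are those that occur in the expansion of $x$, that is, those that can be exchanged for $x$ in a linear basis. Comparing an element with its exchange partners is a classical device for greedy algorithms on matroids \cite[Chapters 39--40]{schrijver}. Our choice of $y$ is in that spirit, but it uses no result about matroids.
\end{remark}

\section{General SPCA via Thresholding}\label{sec:general}

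The proof of the decomposition theorems is complete. In this section we derive the accompanying guarantees for matrices that are not block-diagonal.

\subsection{Block-Diagonal Approximation}

We use the construction of \cite{dzz}. For $\delta\ge0$, obtain $Q^\delta$ from $Q$ by replacing each entry of absolute value less than $\delta$ by zero. Let $I_1,\dots,I_d$ be the connected components of the graph that joins $j\ne l$ when $Q^\delta_{jl}\ne0$. Obtain $Q^\circ$ from $Q$ by replacing only the entries outside these blocks by zero. Both $Q^\delta$ and $Q^\circ$ are block-diagonal, and both are within $\delta$ of $Q$ in $\|\cdot\|_{\max}$.

\subsection{Guarantees for Threshold Decomposition}

For a symmetric matrix $A$, write $a(x)=x^\top Ax$. With $A=Q^\delta$, the next statement is \cite[Theorem 6.1]{ch}, up to relabelling the coordinates.

\begin{theorem}\label{thm:perturb}
If $\|Q-A\|_{\max}\le\delta$, then every $\eps$-optimal sequence for $(A,p)$ is $(2p\delta+\eps)$-optimal for $(Q,p)$.
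\end{theorem}
\begin{proof}
The short estimate is given in Appendix \ref{app:perturb}.
\end{proof}

When only $K$ components are wanted, the block components can be computed on demand. Algorithm \ref{alg:merge} with $A=Q^\delta$ is the procedure of \cite[Algorithm 3]{ch}. We state it for an arbitrary $\eps$-optimal block solver, and we specify that a block with no feasible vector offers no candidate.

\begin{algorithm}[ht]
\caption{Threshold decomposition, after \cite{ch}}\label{alg:merge}
\begin{algorithmic}[1]
\REQUIRE $A\in\{Q^\delta,Q^\circ\}$ with blocks $I_1,\dots,I_d$, sparsity $p$, tolerance $\eps\ge0$, and $K\le n$.
\STATE For each $i$, set $F_i\gets\Sp\cap\W_i$ and compute $y_i\in F_i$ with $a(y_i)\ge\max_{F_i}a-\eps$.
\FOR{$k=1$ to $K$}
\STATE If every $F_i$ is empty, stop.
\STATE Among the blocks with $F_i\ne\emptyset$, choose $\ell$ maximizing $a(y_\ell)$, and output $u_k\gets y_\ell$.
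\STATE Set $F_\ell\gets\{w\in F_\ell: w\perp u_k\}$.
\STATE If $F_\ell\ne\emptyset$, compute a new $y_\ell\in F_\ell$ with $a(y_\ell)\ge\max_{F_\ell}a-\eps$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
The output of Algorithm \ref{alg:merge} is $(2p\delta+\eps)$-optimal for $(Q,p)$ if $A=Q^\delta$, and $((p-1)\delta+\eps)$-optimal if $A=Q^\circ$. The algorithm stops early only if the next SPCA subproblem is infeasible.
\end{theorem}

\begin{proof}
By construction, the outputs are orthonormal and lie in $\Sp$. At the start of step $k$, let $x\in\Sp$ be orthogonal to $u_1,\dots,u_{k-1}$. Applying \eqref{eq:average} to $A$ gives a normalized block piece $w_i$ of $x$ with $a(x)\le a(w_i)$. Each earlier output $u\in\W_i$ satisfies $c_i\langle w_i,u\rangle=\langle x,u\rangle=0$, so $w_i\in F_i$. Hence the algorithm does not stop at this step, and
\[
a(x)\le a(w_i)\le a(y_i)+\eps\le a(u_k)+\eps .
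\]
Thus the output is $\eps$-optimal for $(A,p)$, and Theorem \ref{thm:perturb} settles the case $A=Q^\delta$.

If $A=Q^\circ$, then $a(u_k)=q(u_k)$ because $u_k$ lies in one block. Moreover, $Q-A$ has zero diagonal, and $\|x\|_1^2\le p$ by Cauchy--Schwarz. Therefore
\[
q(x)\le a(x)+\delta\,(\|x\|_1^2-1)\le q(u_k)+\eps+(p-1)\delta. \qedhere
\]
\end{proof}

The first bound is \cite[Theorem 6.2]{ch}. For one component, the use of $Q^\circ$, with an added error of $p\delta$, is due to \cite[Section 3.2.1]{dzz}.

\section{Discussion}\label{sec:discussion}

\textbf{Sorting can reorder a block.} The variances of an exact solution are non-increasing, so for $\eps=0$ only ties can disturb the order inside a block. For $\eps>0$ the variances may increase, and then every sorting changes that order.

\medskip\noindent
\textbf{Example:} Let $Q=\diag(2,3,1)$ with blocks $\{1,2\}$ and $\{3\}$, and let $p=1$ and $\eps=1$. In terms of the standard basis, $Y_1=(e_1,e_2)$ and $Y_2=(e_3)$ are $\eps$-optimal block solutions. The sorted sequence is $(e_2,e_1,e_3)$. At $k=2$, one vector of $Y_1$ has been used, but it is not the first one. The values defined in \cite[Appendix A.2]{ch} are
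\[
v_2^*=\max_{x\in\Sp,\ x\perp e_2}q(x)=2,
\qquad
v_{2,1}^*=\max_{x\in\Sp\cap\W_1,\ x\perp e_1}q(x)=3,
\]
so $v_2^*\ne\max_i v_{2,i}^*$. This affects the earlier argument only; its conclusion holds by Theorem \ref{thm:eps}. Merging the same two lists on demand gives $(e_1,e_2,e_3)$, which is not the sorted sequence. For this reason we proved Theorem \ref{thm:alg} directly.

\medskip\noindent
\textbf{Sequential and joint optimality.} As in \cite{ch}, every guarantee above compares a component with the best vector orthogonal to the components actually chosen before it. We make no claim about the largest total variance of $K$ sparse orthonormal vectors. How far block structure helps with that joint problem \cite{cory,dz} is a question for future work.

\appendix

\section{Proof of Theorem \ref{thm:perturb}}\label{app:perturb}

This is the perturbation argument of \cite[Appendix A.3]{ch}, included for completeness.

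\begin{proof}
For every $x\in\Sp$, Cauchy--Schwarz gives $|q(x)-a(x)|\le\delta\|x\|_1^2\le p\delta$. Let $u_1,\dots,u_K$ be $\eps$-optimal for $(A,p)$, let $k\le K$, and let $x\in\Sp$ be orthogonal to $u_1,\dots,u_{k-1}$. Then
\[
q(x)\le a(x)+p\delta\le a(u_k)+\eps+p\delta\le q(u_k)+\eps+2p\delta. \qedhere
\]
\end{proof}

\end{document}
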